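# ON LEARNING UNDISCOUNTED ZERO-SUM MARKOV GAMES FROM REPEATED LONG PLAYS, WITH HIDDEN ACTIONS AND WITHOUT ERGODICITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown finite zero-sum Markov game is played $K$ times. A player sees the states, his own actions and noisy rewards in $[0,1]$. He never sees the opponent's actions and is not told how long a play will last. No ergodicity is assumed. We suppose that the nonzero transition probabilities are at least a known number $p$ and that the plays are sufficiently long. We construct a learning algorithm whose total shortfall from the uniform value, against any opponent, is with high probability at most $\sqrt{K\log\log(1/p)}$, up to logarithmic factors and a polynomial in the numbers of states and of the learner's actions. This order is necessary for $K\ge\log\log(1/p)$. Further, if both players follow a common schedule and plays start at uniformly random states, polynomially many plays give both of them uniformly $\varepsilon$-optimal strategies with high probability. The bounds count plays, not stages or computation.

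## 1. Introduction

Tanaka [19] showed that two players who see only their own actions and noisy payoffs can learn optimal stationary strategies of a Markov game with the expected average reward criterion. His theorem needs a teacher, who knows the model and adds continuation values to the rewards. It also needs an ergodicity assumption, under which these values converge.

We ask what can be learned when both are removed. The game still has a uniform value, by the theorem of Mertens and Neyman [16]. But nearly optimal strategies may have to depend on the history, as in the Big Match [2], and a single wrong move may be irreversible. The game must therefore be restarted from time to time, and we measure the cost of learning by the number of plays.

Suppose that there are $s$ states, that player I has $m$ actions, and that he knows a lower bound $p$ on the nonzero transition probabilities. We prove the following results.

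1. If each of $K$ plays is sufficiently long, player I can keep the total shortfall of his average rewards from the uniform value below $s^{7/2}m^{5/2}\sqrt{K\log\log(1/p)}$, up to logarithmic factors and with high probability. The opponent is arbitrary, may know the game, and may have any finite number of actions (Theorem 4.1).
2. If both players have at most $m$ actions, follow a common schedule and start at uniformly random states, polynomially many long plays give each of them a uniformly $\varepsilon$-optimal strategy with high probability (Theorem 5.1).
3. In the setting of 1, an expected shortfall of order $\min\{K,\sqrt{K\log\log(1/p)}\}$ is unavoidable, already with three states and $2\times7$ actions (Theorem 6.1).

The algorithms are not computationally efficient, and we do not estimate the required length of a play. That length is necessarily very large. Even with deterministic transitions, the $n$-stage value may approach its limit only when $n$ is doubly exponential in $s$ [8].

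Earlier bounds for learning average reward games [4, 6, 9, 21] depend on a mixing time, a diameter or the span of a bias vector. For a hidden opponent, Tian, Wang, Yu and Sra [20] obtained regret of order $K^{2/3}$, and Liu, Luo, Ratliff and Zhang [14] obtained $\sqrt K$. These results concern a known horizon, and their bounds grow with it. In view of [8], even a bound logarithmic in the horizon would give an exponential bound for our problem. Bounds free of the horizon are known for one player [12, 22, 23] and for centrally controlled games [11]. To our knowledge, no polynomial bound was known for the uniform value with hidden actions.

Our method is a halving algorithm in the sense of [13], applied to curves of discounted values and strategies. The learner forms a centre of the surviving curves and uses the Mertens–Neyman strategy of this centre. If it does badly, his own observations refute a fraction $1/(sm)$ of the curves. The centre of the values is akin to the balanced points of Chen, Li and Yannakakis [5]. The perturbation estimate in Lemma 2 follows Solan [18], and our search for the value resembles the price search in [10].

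Section 2 fixes the model and puts the argument of [16] in a pathwise form. Section 3 constructs the curves and their centres. Sections 4, 5 and 6 prove the three results in turn.

## 2. Preliminaries

A Markov game $\Gamma$ has a state space $S=\{1,\dots,s\}$, an action set $A=\{1,\dots,m\}$ for player I, and a finite action set $B_l$ for player II at each state $l$. We take $s,m\ge2$. A smaller action set can be filled up by duplication.

At stage $t$, in state $l_t$, the players choose $a_t$ and $b_t$ independently. A pair $(R_t,l_{t+1})\in[0,1]\times S$ is then drawn from a law depending only on $(l_t,a_t,b_t)$, and player II pays $R_t$ to player I. We write $r(l,a,b)$ for the mean reward and $P(l'|l,a,b)$ for the transition probability. A learner observes only the states, the rewards and his own actions. An arbitrary opponent may know the game and everything that has happened before the current stage.

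For $0<p\le1/16$, let $\mathcal G(s,m,p)$ be the class of games whose nonzero transition probabilities are all at least $p$, and put
$$D=\log_2\log_2(1/p)\ge2 .$$
The letters $C$ and $c$ denote positive absolute constants, $\|\cdot\|$ is the maximum norm, and the span of a vector is its largest minus its smallest coordinate.

For a stationary strategy $x=(x(l,a))$, a vector $V\in\mathbb R^S$ and $0<\lambda<1$, put
$$T_\lambda(x,b)V(l)=\sum_a x(l,a)\Big[\lambda r(l,a,b)+(1-\lambda)\sum_{l'}P(l'|l,a,b)V(l')\Big].$$
The discounted value $v_\lambda$ is the unique solution of $V(l)=\max_x\min_bT_\lambda(x,b)V(l)$, $l\in S$ [17]. It is semialgebraic in $\lambda$ and has a limit $v$ as $\lambda\to0$ [1]. This limit is the uniform value [16].

Let $\gamma_n(l,\pi,\sigma)$ be the expected average reward of the first $n$ stages. A strategy $\pi$ of player I is *uniformly $\varepsilon$-optimal* if there is $n_1$ such that $\gamma_n(l,\pi,\sigma)\ge v(l)-\varepsilon$ for all $l$, all $\sigma$ and all $n\ge n_1$. The definition for player II is symmetric.

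We call $(x,V)$ *$\lambda$-safe at $l$* if $T_\lambda(x,b)V(l)\ge V(l)$ for all $b\in B_l$. We shall use the following comparison.

**(2.1)** *If $(x,w)$ is $\lambda$-safe at $l$, and $w-V$ attains a nonnegative maximum at $l$, then $(x,V)$ is $\lambda$-safe at $l$.*

Indeed, if the maximum is $d\ge0$, then $T_\lambda(x,b)V(l)\ge w(l)-(1-\lambda)d\ge V(l)$.

A *curve* is a bounded semialgebraic function of $\lambda$ on an interval $(0,\lambda_1]$. We use three standard facts [3]. A semialgebraic family of nonempty sets has a semialgebraic selection. A real curve has constant sign near $0$. By its Puiseux expansion, a curve has a limit at $0$ and derivative $O(\lambda^{\kappa-1})$ for some $\kappa>0$.

Following [16], put
$$\lambda(z)=\frac1{z\log^2z},\qquad \varphi(z)=\int_z^\infty\lambda(y)\,dy=\frac1{\log z}.$$
For a curve $V$ in $\mathbb R^S$, the derivative of $V_{\lambda(z)}$ is $O(\lambda(z)^\kappa/z)=o(\lambda(z))$. Hence, given $0<\varepsilon\le1/4$, every sufficiently large $z_*$ satisfies
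$$\|V_{\lambda(z')}-V_{\lambda(z)}\|\le\varepsilon\lambda(z),\qquad|\lambda(z')-\lambda(z)|\le\frac\varepsilon3\lambda(z),\qquad\varphi(z_*)\le\varepsilon \tag{2.2}$$
for all $z,z'\ge z_*$ with $|z-z'|\le3$. We write $\lambda_*=\lambda(z_*)$.

Let $x$ be a curve of stationary strategies and let $e\in[-2,2]^S$. The strategy $\pi(x,e)$ uses $x_{\lambda_t}(l_t,\cdot)$ at stage $t$, where
$$\lambda_t=\lambda(z_t),\qquad z_1=z_*,\qquad z_{t+1}=\max\{z_*,\ z_t+R_t-e(l_{t+1})\}.$$
It does not use the opponent's actions. Put
$$g_t=\lambda_tR_t+(1-\lambda_t)V_{\lambda_t}(l_{t+1})-V_{\lambda_t}(l_t),\tag{2.3}$$
$$Y_t=V_{\lambda_t}(l_t)-\varphi(z_t),\qquad F_t=\mathbf 1\{z_{t+1}=z_*\}.$$

**LEMMA 1.** *Assume (2.2), and assume $V_\lambda-\eta\le e\le V_\lambda-3\varepsilon$ for all $\lambda\le\lambda_*$. Then, along every path,*
$$Y_{t+1}-Y_t\ge g_t+\varepsilon\lambda_t,\qquad F_t\le2\lambda_t/\lambda_*,\tag{2.4}$$
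$$\sum_{t\le n}R_t\ge\sum_{t\le n}(Y_{t+1}-\eta-2F_t).\tag{2.5}$$
*If, moreover, $V_\lambda\in[0,1]^S$ and $(x_\lambda,V_\lambda)$ is $\lambda$-safe at every state for all $\lambda\le\lambda_*$, then for all $l,\sigma,n$,*
$$\gamma_n(l,\pi(x,e),\sigma)\ge V_{\lambda_*}(l)-\eta-\varepsilon-\frac8{n\varepsilon\lambda_*}.\tag{2.6}$$

**PROOF.** We have $|z_{t+1}-z_t|\le3$. By (2.2),
$$V_{\lambda_{t+1}}(l_{t+1})-V_{\lambda_t}(l_t)\ge g_t-\lambda_t\big(R_t-V_{\lambda_t}(l_{t+1})\big)-\varepsilon\lambda_t,$$
$$\varphi(z_t)-\varphi(z_{t+1})\ge\lambda_t(z_{t+1}-z_t)-\varepsilon\lambda_t\ge\lambda_t\big(R_t-V_{\lambda_t}(l_{t+1})\big)+2\varepsilon\lambda_t .$$
Their sum is the first part of (2.4). If $F_t=1$, then $\lambda_t\ge\lambda_*/2$, which is the second part.

Next, $z_{t+1}-z_t\le R_t-e(l_{t+1})+2F_t$ and $e(l_{t+1})\ge Y_{t+1}-\eta$. Since $z_{n+1}\ge z_1$, summation gives (2.5).

Under the last hypothesis, $Eg_t\ge0$. So (2.4) gives $EY_{t+1}\ge V_{\lambda_*}(l)-\varepsilon$ and $\varepsilon\sum_tE\lambda_t\le2$. Thus $\sum_tEF_t\le4/(\varepsilon\lambda_*)$, and (2.6) follows from (2.5). ∎

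The next result is used only in Section 5. It follows from Theorem 1 of Zhang, Ji and Du [22] by mixing uniformly the policies that their algorithm uses.

**THEOREM 2.1.** *Consider a finite-horizon Markov decision process with a fixed initial state, unknown time-homogeneous transitions, and known nonnegative rewards whose sum in an episode is at most 1. There is an algorithm which, with probability at least $1-\delta$, finds an $\varepsilon$-optimal mixture of policies. Its number of episodes is polynomial in $1/\varepsilon$, $\log(1/\delta)$ and the numbers of states and actions, and does not depend on the horizon.*

## 3. The Candidate Curves and Their Centres

Fix $s,m,p$ and $0<\varepsilon\le1/4$, and put $\zeta=\varepsilon/(5s)$. We identify an action of player II with its *column*, that is, the list of mean rewards and transition laws for $a\in A$.

We associate with each $\Gamma\in\mathcal G(s,m,p)$ a *lower game* $\Gamma^-$. Round each mean reward down to a multiple $\hat r$ of $\zeta$. Round each nonzero transition probability down to an integer power $\hat P$ of $1+\zeta$, and keep the zeros. The law $P(\cdot|l,a,b)$ belongs to the polytope of probability vectors $\mu$ with
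$$\hat P(\cdot|l,a,b)\le\mu\le(1+\zeta)\hat P(\cdot|l,a,b).$$
Replace the column $b$ by all columns which have the rewards $\hat r$ and, for each $a$, a vertex of this polytope as transition law.

Each polytope has at most $s2^s$ vertices, and $\hat P$ takes at most $3+2\zeta^{-1}\log(1/p)$ values. Hence the columns of all lower games lie in one finite set $\mathcal C$, with
$$\log|\mathcal C|\le Csm\big(D+\log(s/\varepsilon)\big).\tag{3.1}$$
After repeated columns are removed, there are only finitely many lower games.

Let $u_\lambda(x)\in[0,1]^S$ be the normalized discounted payoff which a stationary strategy $x$ guarantees in $\Gamma$. Let $u^-_\lambda(x)$ be the same quantity in $\Gamma^-$.

**LEMMA 2.** *A pair which is $\lambda$-safe at $l$ in $\Gamma^-$ is so in $\Gamma$. In particular, $(x,u_\lambda^-(x))$ is $\lambda$-safe at every state of $\Gamma$. Moreover,*
$$u_\lambda(x)-3s\zeta\le u^-_\lambda(x)\le u_\lambda(x).$$

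**PROOF.** For the first assertion, choose for each $a$ a vertex minimizing the expectation of $V$, and use $\hat r\le r$. The second assertion follows from the optimality equation of player II against $x$ in $\Gamma^-$, and it implies the upper bound.

For the lower bound, take a pure stationary best reply to $x$ in $\Gamma^-$, and actions of $\Gamma$ from which its columns were obtained. Corresponding entries of the two resulting transition matrices differ by a factor of at most $1+\zeta$.

For a stochastic matrix $Q$, the forest formula [7, Chapter 6] expresses each entry of $\lambda(I-(1-\lambda)Q)^{-1}$ as a ratio of polynomials in the off-diagonal entries of $Q$. These polynomials have degree less than $s$ and nonnegative coefficients depending only on $\lambda$. So the two discounted occupation measures differ by a factor of at most $(1+\zeta)^{2s}$. Therefore
$$u^-_\lambda(x)\ge(1+\zeta)^{-2s}u_\lambda(x)-\zeta\ge u_\lambda(x)-3s\zeta.\qquad∎$$

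**LEMMA 3.** *There are $\lambda_1>0$ and a finite family of pairs of curves $(x^i,w^i)$, $i\in H_0$, depending only on $s,m,p,\varepsilon$, with the following properties.*

(i) *$\log|H_0|\le Cs^2m^2(D+\log(s/\varepsilon))$.*

(ii) *Each $x^i_\lambda$ is a completely mixed stationary strategy, and each $w^i_\lambda$ has span at most 1.*

(iii) *For every $\Gamma\in\mathcal G(s,m,p)$ there is $i^*\in H_0$ such that, for all $\lambda\le\lambda_1$, the pair $(x^{i^*}_\lambda,w^{i^*}_\lambda)$ is $\lambda$-safe at every state, $w_\lambda^{i^*}\ge v-\varepsilon$, and $\|v_\lambda-v\|\le\varepsilon$.*

**PROOF.** Let $H_0$ index the games having at each state a list of $m$ columns from $\mathcal C$. Then (i) follows from (3.1). For the game $i$, let $w_\lambda$ be the discounted value. Let $x_\lambda(l,\cdot)$ be the lexicographically largest optimal mixed action in its optimality equation at $l$. Put
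$$x^i_\lambda=(1-\zeta\lambda)x_\lambda+\zeta\lambda/m,\qquad w^i_\lambda=w_\lambda-\zeta .$$
Then (ii) holds. If $(x_\lambda,w_\lambda)$ is $\lambda$-safe in some game, so is $(x^i_\lambda,w^i_\lambda)$, because
$$T_\lambda(x^i_\lambda,b)w^i_\lambda(l)\ge w_\lambda(l)-\zeta\lambda-(1-\lambda)\zeta=w^i_\lambda(l).$$

Now fix a lower game, with discounted value $v^-_\lambda$, and fix $\lambda$ and $l$. Consider the pairs $(y,\xi)$, where $\xi$ is a mixed action, such that $y\le T_\lambda(\xi,b)v^-_\lambda(l)$ for all columns $b$. Let $(y^*,\xi^*)$ be the lexicographically largest of them, so that $y^*=v^-_\lambda(l)$.

The pairs of a number and a mixed action which are lexicographically larger than $(y^*,\xi^*)$ form a convex set in an affine space of dimension $m$. This set and the half-spaces given by the columns have no common point, while the half-spaces alone do. By Helly's theorem [15], at most $m$ columns already determine the same pair $(y^*,\xi^*)$.

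Doing this at every state gives a game in $H_0$ with the same discounted value and the same selected strategy as the lower game. For each game in $H_0$, the set of $\lambda$ for which this happens is semialgebraic. Hence one index $i^*$ serves for all small $\lambda$. Its pair is safe in $\Gamma^-$, and therefore in $\Gamma$.

There are finitely many lower games. So we can choose $\lambda_1$ such that, for all of them and all $\lambda\le\lambda_1$, this holds and $\|v_\lambda^--\lim_{\lambda\to0}v^-_\lambda\|\le\zeta$. Lemma 2 gives $v_\lambda-3s\zeta\le v^-_\lambda\le v_\lambda$. Hence $w^{i^*}_\lambda\ge v-(3s+2)\zeta$ and $\|v_\lambda-v\|\le(3s+1)\zeta$, which proves (iii). ∎

**LEMMA 4.** *For every nonempty $H\subset H_0$ there are a curve $U$ in $\mathbb R^S$, a curve $x$ of completely mixed stationary strategies, and sets $H(l)\subset H$ such that the following hold for all small $\lambda$.*

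(i) *$U_\lambda$ has span at most 1, and $w^i_\lambda-U_\lambda$ attains its maximum at $l$ for every $i\in H(l)$.*

(ii) *Put*
$$q^i_\lambda(l,a)=\frac{x^i_\lambda(l,a)/x_\lambda(l,a)}{\sum_{a'}x^i_\lambda(l,a')/x_\lambda(l,a')}.$$
*For every $l$ and every $y\in\mathbb R^A$, at least $|H|/(sm)$ indices $i\in H(l)$ satisfy*
$$\sum_aq^i_\lambda(l,a)y_a\le\frac1m\sum_ay_a .$$

We call $(U,x)$ the *centre* of $H$.

**PROOF.** The function
$$f(U)=\frac1{|H|}\sum_{i\in H}\max_l\big(w^i_\lambda(l)-U(l)\big)+\frac1s\sum_lU(l)$$
is unchanged by adding a constant to $U$ and tends to infinity with the span of $U$. Select semialgebraically a minimizer $U_\lambda$ with $U_\lambda(1)=0$. Let $H(l)$ be the set of $i\in H$ for which the maximum is attained at $l$. It is independent of $\lambda$ for small $\lambda$.

Lowering $U_\lambda(l)$ by a small amount $d>0$ changes $f$ by $d(|H(l)|/|H|-1/s)$. Hence $|H(l)|\ge|H|/s$. For $i\in H(l)$ we have $U_\lambda(l)-U_\lambda(l')\le w^i_\lambda(l)-w^i_\lambda(l')\le1$. This proves (i).

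The simplex of mixed actions has dimension $m-1$. By the centrepoint theorem [15], it has a point $x_\lambda(l,\cdot)$ such that every closed half-space containing this point contains $x^i_\lambda(l,\cdot)$ for at least $|H(l)|/m$ indices $i\in H(l)$. Such a point lies in the convex hull of these mixed actions, so it is completely mixed. Select it semialgebraically.

With $\bar y=\sum_ay_a/m$, the inequality in (ii) says that $\xi=x^i_\lambda(l,\cdot)$ satisfies
$$\sum_a\xi(a)\,\frac{y_a-\bar y}{x_\lambda(l,a)}\le0 .$$
This linear inequality holds at $\xi=x_\lambda(l,\cdot)$, and (ii) follows. ∎

## 4. Formulation and Convergence of the Learning Algorithm

The game is played $K$ times. Before the $k$-th play, its initial state $l^{(k)}$ and its length $n_k$ are chosen by any rule depending on the past. Player II may know $n_k$, but player I learns it only when the play ends. Let $G_k$ be the average of the rewards in this play.

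**THEOREM 4.1.** *Let $K\ge2$, $0<\delta<1$ and $\iota=\log(2smK^2/\delta)$. There are an integer $n_0$ and a learning algorithm for player I, both depending only on $s,m,p,K,\delta$, with the following property. For every game in $\mathcal G(s,m,p)$ and every opponent, if all $n_k\ge n_0$, then with probability at least $1-\delta$,*
$$\sum_{k\le K'}\big(v(l^{(k)})-G_k\big)\le C\,s^{7/2}m^{5/2}\,\iota^2\sqrt{KD}\qquad\text{for all }K'\le K .$$

We first describe the algorithm. Take the family $H_0$ for $\varepsilon=1/(6K)$, and put
$$J=\lfloor sm\log|H_0|\rfloor+1,\qquad K_0=\lceil K/J\rceil,\qquad L=13m\sqrt{K_0\iota},\qquad\omega=\frac\varepsilon{21sK}.$$
Given an initial state $l_0$, a target $\theta\in[0,1]$ and a set $H$ with centre $(U,x)$, put
$$V_\lambda=U_\lambda-U_\lambda(l_0)+\theta\in[-1,2]^S .$$
Choose $z_*$ so large that, for all $H$ and $l_0$, the following hold.

* The conclusions of Lemmas 3 and 4 hold on $(0,\lambda_*]$, and (2.2) holds for $V$.
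* The signs of the differences $V_\lambda(l)-V_\lambda(l')$ are constant on $(0,\lambda_*]$.
* For $\lambda\le\lambda_*$ and all $i\in H$,
$$\|V_\lambda-V_{\lambda_*}\|+\varphi(z_*)\le\omega,\qquad\|q^i_\lambda-q^i_{\lambda_*}\|\le\omega.\tag{4.1}$$

These conditions do not depend on $\theta$ and concern finitely many curves, so such a $z_*$ exists. Put $F_*=6K/(\varepsilon\lambda_*)$ and $n_0=\lceil2F_*/\varepsilon\rceil$.

A *trial with target $\theta$* consists of plays starting from $l_0$. It begins with $H=H_0$ and proceeds in *blocks*, as follows.

1. At the start of a block, set accounts $Z(l,a)=0$. Write $Z(l)=\sum_aZ(l,a)$.
2. In every play of the block use $\pi(x,e)$, where $(U,x)$ is the centre of $H$ and $e=V_{\lambda_*}-4\varepsilon$.
3. After a play of length $n$, draw $\tau$ uniformly from $\{1,\dots,n\}$. *Record* the stages $t=1,\dots,\tau$ in order, by adding the number $g_t$ of (2.3) to $Z(l_t,a_t)$. Stop recording as soon as $Z(l)<-L$ for some $l$. We call this an *alarm at $l$*.
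4. At an alarm at $l$, delete from $H$ all $i\in H(l)$ with
$$\sum_aq^i_{\lambda_*}(l,a)Z(l,a)<-L/m.\tag{4.2}$$
If $H$ becomes empty, reset it to $H_0$.
5. The block ends at an alarm or after $K_0$ plays.

By Lemma 4, an alarm deletes at least a fraction $1/(sm)$ of $H$. So at most $J$ alarms exhaust $H_0$. By (4.1), the inequalities (2.4) and (2.5) hold in every play with $\eta=5\varepsilon$.

The centre need not be safe in any game. The next lemma shows that the accounts nevertheless control the fluctuations of a block, however long its plays are.

**LEMMA 5.** *Suppose that $s(L+2)\le K_0$. At every moment of a block, the sums over the stages recorded so far in that block satisfy*
$$\sum\lambda_t\le\frac{3K_0}\varepsilon,\qquad\omega\sum|g_t|\le1,\qquad\sum g_t^2\le36K_0 .$$

**PROOF.** Since $|g_t|\le2$, we always have $Z(l)\ge-L-2$. So the negative parts of the accounts $Z(l)$ have sum at most $K_0$.

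The recorded stages of each play form an initial segment, over which $Y_t$ increases by at most 2. Summing (2.4) gives $\varepsilon\sum\lambda_t+\sum_lZ(l)\le2K_0$. This proves the first bound.

For the second bound put
$$W_\lambda(l)=\sum_{l'}\big(V_\lambda(l)-V_\lambda(l')\big)^+\in[0,s],\qquad\nu(l)=\#\{l':V_\lambda(l')<V_\lambda(l)\}\le s-1 .$$
The number $\nu(l)$ does not depend on $\lambda$. With $h_t=V_{\lambda_t}(l_{t+1})-V_{\lambda_t}(l_t)$, we have
$$W_{\lambda_t}(l_{t+1})-W_{\lambda_t}(l_t)\ge\nu(l_t)h_t+h_t^+ .$$
Indeed, each $l'$ counted by $\nu(l_t)$ contributes at least $h_t$, the state $l'=l_t$ contributes $h_t^+$, and the other contributions are nonnegative.

Further, $|g_t-h_t|\le2\lambda_t$, and $\|W_{\lambda_{t+1}}-W_{\lambda_t}\|\le s\lambda_t$ by (2.2). Therefore
$$W_{\lambda_{t+1}}(l_{t+1})-W_{\lambda_t}(l_t)\ge\nu(l_t)g_t+g_t^+-3s\lambda_t .$$
Summation gives
$$\sum g_t^+\le sK_0-\sum_l\nu(l)Z(l)+3s\sum\lambda_t\le10sK_0/\varepsilon .$$
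Hence $\sum|g_t|=2\sum g_t^+-\sum_lZ(l)\le21sK_0/\varepsilon\le1/\omega$.

Finally, $Y_{t+1}\ge Y_t+g_t\ge-2$, so
$$(Y_{t+1}+2)^2-(Y_t+2)^2\ge2(Y_t+2)g_t+g_t^2 .$$
By (4.1), $|Y_t-V_{\lambda_*}(l_t)|\le\omega$. Summing once more, we get
$$\sum g_t^2\le16K_0-2\sum_l\big(V_{\lambda_*}(l)+2\big)Z(l)+2\omega\sum|g_t|\le24K_0+2\le36K_0.\qquad∎$$

**LEMMA 6.** *Suppose that $s(L+2)\le K_0$ and $\theta\le v(l_0)-\varepsilon$. Given the past at the start of a block, the probability that the index $i^*$ of Lemma 3 is deleted in that block is at most $s\exp(-\iota)$.*

**PROOF.** Fix $l$ with $i^*\in H(l)$. The vector $w^{i^*}_\lambda-V_\lambda$ is nonnegative at $l_0$ and maximal at $l$. By (2.1), the pair $(x^{i^*}_\lambda,V_\lambda)$ is $\lambda$-safe at $l$ for all $\lambda\le\lambda_*$.

The length of a play is fixed before it starts. We may therefore regard $\tau$ as drawn at that time and kept from the players. Then whether a stage is recorded is determined before that stage.

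Let $X_t=q^{i^*}_{\lambda_t}(l,a_t)g_t$ at the recorded stages with $l_t=l$, and let $X_t=0$ at all other stages. The product $x_\lambda(l,a)q^{i^*}_\lambda(l,a)$ is proportional to $x^{i^*}_\lambda(l,a)$. So, given the past and $b_t$, the mean of $X_t$ is zero or a positive multiple of
$$T_{\lambda_t}(x^{i^*}_{\lambda_t},b_t)V_{\lambda_t}(l)-V_{\lambda_t}(l)\ge0 .$$

Put $\alpha=\frac16\sqrt{\iota/K_0}$. The hypothesis implies $\iota\le K_0$, so $|\alpha X_t|\le1/3$. Thus $\prod(1-\alpha X_t)$ is a nonnegative supermartingale starting at 1. With probability at least $1-\exp(-\iota)$ it never exceeds $\exp(\iota)$. On this event, the inequality $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$ and Lemma 5 give
$$-\sum X_t\le\frac\iota\alpha+\alpha\sum X_t^2\le12\sqrt{K_0\iota}$$
at all times. By (4.1) and Lemma 5, the left side of (4.2) for $i^*$ differs from $\sum X_t$ by at most 1. It is therefore at least $-13\sqrt{K_0\iota}=-L/m$. A union bound over $l$ completes the proof. ∎

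The *shortfall* of a trial is the sum of $\theta-G_k$ over its plays so far. Put
$$M=\big\lceil2+5\sqrt{K\iota}+2J\big(s(L+2)+6\big)\big\rceil .$$

**LEMMA 7.** *If $\theta\le v(l_0)-\varepsilon$, then with probability at least $1-\delta/K$, given the past, the shortfall of a trial never exceeds $M$ during its first $K$ plays.*

**PROOF.** If $s(L+2)>K_0$, then $M\ge K$ and there is nothing to prove. Otherwise, by Lemma 6, the index $i^*$ is never deleted, except with probability $sK\exp(-\iota)$. There are then fewer than $J$ alarms. At most $K/K_0\le J$ blocks end without an alarm. So at most $2J$ blocks are begun.

For one play, put
$$F_t'=F_t\,\mathbf 1\{F_1+\dots+F_t>F_*\},\qquad\xi=Y_{\tau+1}-2F'_\tau\in[-4,2].$$
Let $\bar\xi$ be the mean of $\xi$ over $\tau$, with the play held fixed. Since $\sum_tF_t\le\sum_tF'_t+F_*$ and $n\ge n_0$, inequality (2.5) shows that the average reward $G$ of the play satisfies
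$$G\ge\bar\xi-6\varepsilon.\tag{4.3}$$

Suppose that the play causes no alarm. Then the stages $1,\dots,\tau$ are all recorded. By (2.4) and Lemma 5, $F_1+\dots+F_\tau\le F_*$, so $F'_\tau=0$. Summing (2.4) over the recorded stages of the play gives
$$\xi\ge\theta-\varepsilon+\sum g_t .$$
If the play causes an alarm, the right side is still at most 2. The inequality then holds with $\xi+6$ in place of $\xi$.

In each block the sum of the accounts is always at least $-s(L+2)$. Hence, over any initial sequence of at most $K$ plays of the trial,
$$\sum(\theta-\xi)\le\varepsilon K+2J\big(s(L+2)+6\big).$$
The numbers $\xi-\bar\xi$ are martingale differences with range at most 6. By the maximal Azuma–Hoeffding inequality, their partial sums stay below $5\sqrt{K\iota}$, except with probability $\exp(-\iota)$. Together with (4.3) and $7\varepsilon K\le2$, this bounds the shortfall by $M$. The total exceptional probability is at most $(sK+1)\exp(-\iota)\le\delta/K$. ∎

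**PROOF OF THEOREM 4.1.** For each initial state $l_0$, player I runs a separate search on the plays which start there. It keeps two numbers $\theta^+$ and $\Delta$, both initially 1, and repeats the following step.

Start a new trial with target $\theta=\max\{\theta^+-\Delta,0\}$. *Abort* it as soon as its shortfall exceeds $M$, and in that case replace $\theta^+$ by $\theta$ and double $\Delta$. If it lasts $M/\Delta$ plays without being aborted, call it *completed* and halve $\Delta$.

A trial with target 0 is never aborted. So $\Delta\le1$ always, and there are never more aborted trials than completed ones.

Put $v'=v(l_0)-\varepsilon$. All the searches together begin at most $K$ trials. By Lemma 7, with probability at least $1-\delta$ no trial with $\theta\le v'$ is aborted in any of them. On this event, $d=\theta^+-v'$ stays positive.

Since $v'-\theta\le\Delta-d$, every trial contributes at most $(M+1)+M\le3M$ to $\sum(v'-G_k)$. A completed trial with $d\ge5\Delta$ contributes at most $M-4M=-3M$. Call the other completed trials *close*.

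Between two completed trials with the same $\Delta$ there is an aborted trial with step $\Delta/2$, which lowers $d$ by $\Delta/2$. Since $d$ never increases, there are at most 10 close trials for each $\Delta$. A completed trial has $\Delta\ge1/K$, so there are at most $10\log_2(2K)$ close trials in all.

Match each aborted trial with a different completed one, and allow for one unfinished trial. At every time we obtain
$$\sum(v'-G_k)\le6M\cdot10\log_2(2K)+3M .$$
Summing over $l_0$ and adding $\varepsilon K$ bounds the left side of the theorem by $CsM\iota$.

If $J\le K$, then $K_0\le2K/J$, so $M\le Csm\sqrt{JK\iota}$. The left side is then at most $Cs^2m\iota\sqrt{JK\iota}$. If $J>K$, this last bound is trivial. Finally, $J\le Cs^3m^3D\iota$ by Lemma 3, and the theorem follows. ∎

Knowledge of $p$ and $K$ is not needed in the limit.

**COROLLARY.** *There are a sequence $n_0(k)$ and a learning algorithm, depending only on $s$ and $m$, with the following property. In every finite game of this size and against every opponent, if $n_k\ge n_0(k)$ for all $k$, then with probability one*
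$$\sum_{k\le K}\big(v(l^{(k)})-G_k\big)\le O\big(\sqrt K\log^{5/2}K\big).$$
*If both players have at most $m$ actions and use this algorithm, then $K^{-1}\sum_{k\le K}(G_k-v(l^{(k)}))\to0$ with probability one and in mean square.*

**PROOF.** For $j=2,3,\dots$, apply Theorem 4.1 to $2^j$ consecutive plays, with $D=j$ and $\delta=2^{-j}$. The game belongs to the corresponding class for all large $j$. The first assertion follows from the Borel–Cantelli lemma. The second follows by applying the first to both players, with reward $1-R_t$ for player II, and by bounded convergence. ∎

## 5. Learning of Uniformly $\varepsilon$-Optimal Strategies by Both Players

Receiving the value against one opponent does not make a strategy good against all opponents. We now let the players examine each other in turn. They share a schedule, but exchange no messages and do not see each other's actions.

**THEOREM 5.1.** *Let $0<\varepsilon_0,\delta<1$. There are integers $n$ and*
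$$K\le D\cdot\operatorname{poly}\big(s,m,1/\varepsilon_0,\log(D/\delta)\big)$$
*and a learning algorithm for each player, depending only on $s,m,p,\varepsilon_0,\delta$, with the following property. Let the game belong to $\mathcal G(s,m,p)$, and let player II also have at most $m$ actions. After $K$ plays of length $n$ from independent uniformly distributed initial states, with probability at least $1-\delta$ both players output uniformly $\varepsilon_0$-optimal strategies.*

**PROOF.** We describe the half of the schedule in which player I learns, with failure probability at most $\delta/2$. In the other half the roles are exchanged.

Take $H_0$ and $J$ as before, now for $\varepsilon=1/\lceil15s/\varepsilon_0\rceil$. Put
$$N=(2+1/\varepsilon)J,\quad\iota=\log(20sN/\delta),\quad K_0=\lceil(15sm/\varepsilon)^2\iota\rceil,\quad L=13m\sqrt{K_0\iota}.$$
Then $s(L+2)\le\varepsilon K_0$.

Consider the finitely many curves $\lambda\mapsto u^-_\lambda(x_\lambda)$, one for each lower game and each centre $(U,x)$. Choose $z_*$ so that each of them satisfies (2.2) and stays within $\varepsilon$ of its value at $\lambda_*$ on $(0,\lambda_*]$. Require also that Lemmas 3 and 4 hold on this interval. Choose $n$ with $NK_0(1-\lambda_*)^n\le\min\{\varepsilon,\delta/4\}$. We write $\langle V\rangle=s^{-1}\sum_lV(l)$.

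There are $N$ rounds. Player I starts with $\theta=1$ and $H=H_0$. Throughout a round he uses the stationary strategy $x_{\lambda_*}$ of the centre of $H$. Put
$$V=U_{\lambda_*}-\langle U_{\lambda_*}\rangle+\theta,\qquad u=u_{\lambda_*}(x_{\lambda_*}).$$
As long as $-\varepsilon\le\theta\le1$, we have $V\in[-1,2]^S$, because $\varepsilon\le1/s$.

*First part of a round.* Player II learns a reply. He simulates a decision process with the states $S$ and three more, called start, prize and sink. The start leads to the initial state of the play. After each stage, with probability $1-\lambda_*$ the process follows the observed state. Otherwise it moves to the prize with probability $1-R_t$, and to the sink with probability $R_t$. The prize pays 1 and leads to the sink, and all other rewards are zero.

This process is time-homogeneous. With horizon $n+2$, its expected total reward is
$$E\sum_{t\le n}\lambda_*(1-\lambda_*)^{t-1}(1-R_t).$$
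Here a policy is read as a strategy in the game by acting as if the simulation had not yet left $S$.

Player II applies Theorem 2.1 with accuracy $\varepsilon$ and failure probability $\exp(-\iota)$. He obtains a strategy $\sigma$, continued arbitrarily after stage $n$. Let $\gamma\in[0,1]^S$ be its $\lambda_*$-discounted payoff against $x_{\lambda_*}$. The truncation costs at most $\varepsilon$, so except with probability $\exp(-\iota)$,
$$\gamma\ge u,\qquad\langle\gamma\rangle\le\langle u\rangle+2\varepsilon.\tag{5.1}$$

*Second part of a round.* Player II uses $\sigma$ independently in $K_0$ plays. For each play, player I draws a geometric time $\tau\ge1$ with parameter $\lambda_*$. With probability at least $1-\delta/4$, none of these times exceeds $n$ in any round. We may therefore analyse the plays as if they were infinite.

Player I records
$$g_t=V(l_{t+1})-V(l_t)\quad(t<\tau),\qquad g_\tau=R_\tau-V(l_\tau),$$
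with accounts, alarms and deletions as in one block of Section 4. When $H$ becomes empty, he lowers $\theta$ by $\varepsilon$ and resets $H$. At the first round without an alarm he stops learning and outputs $\pi(x,e)$, where $x$ is the whole curve of the current centre and
$$e=\hat v-(2s+6)\varepsilon,\qquad\hat v(l)=\frac s{K_0}\sum_{\text{plays}}R_\tau\mathbf 1\{l_1=l\}.$$
If there is no such round, or if $e\notin[-2,2]^S$, his output is arbitrary.

*Survival of $i^*$.* Given the past, the actions and the event $\tau\ge t$, the present $g_t$ has the same mean as (2.3) with $\lambda_t=\lambda_*$. In each play the recorded numbers are the increments of a path in $[-1,2]$. So $|g_t|\le2$, and summing squares as in Lemma 5 gives
$$\sum g_t^2\le16K_0-2\sum_l(V(l)+2)Z(l)\le24K_0 .$$
If $\theta\le\langle v\rangle-\varepsilon$, then $w^{i^*}_{\lambda_*}-V$ has nonnegative mean, and hence a nonnegative maximum. The proof of Lemma 6 then applies. It shows that $i^*$ is deleted in the round with probability at most $s\exp(-\iota)$.

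By Hoeffding's inequality, in each round the following hold except with probability $(2s+2)\exp(-\iota)$: we have $\|\hat v-\gamma\|\le\varepsilon$, and the empirical mean of $R_\tau-V(l_1)$ is within $\varepsilon$ of $\langle\gamma\rangle-\theta$. All the exceptional events together have probability at most $(3s+3)N\exp(-\iota)+\delta/4\le\delta/2$. Assume that none of them occurs.

*The output.* Each value of $\theta$ lasts at most $J$ rounds, and the first value not exceeding $\langle v\rangle-\varepsilon$ is never abandoned. So a round without an alarm occurs among the $N$ rounds, and in it $\theta\ge\langle v\rangle-2\varepsilon$. In that round,
$$\sum_{\text{plays}}\big(R_\tau-V(l_1)\big)=\sum_lZ(l)\ge-\varepsilon K_0 .$$
Thus $\langle\gamma\rangle\ge\theta-2\varepsilon$, and (5.1) gives $\langle u\rangle\ge\langle v\rangle-6\varepsilon$.

The vector $v+\varepsilon-u$ is nonnegative, because $u\le v_{\lambda_*}$, and its mean is at most $7\varepsilon$. The vector $\gamma-u$ is nonnegative with mean at most $2\varepsilon$. Consequently
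$$u\ge v-7s\varepsilon,\qquad u-\varepsilon\le\hat v\le u+(2s+1)\varepsilon .$$

Let $V'_\lambda=u^-_\lambda(x_\lambda)$, computed in the lower game of the true game. By Lemma 2, the pair $(x_\lambda,V'_\lambda)$ is $\lambda$-safe at every state. By the same lemma and the choice of $z_*$, we have $u-2\varepsilon\le V'_\lambda\le u+\varepsilon$ for $\lambda\le\lambda_*$, and $V'_{\lambda_*}\ge u-\varepsilon$. Hence
$$V'_\lambda-(2s+8)\varepsilon\le e\le V'_\lambda-3\varepsilon .$$
Now apply (2.6) to $V'$. For all $l$, all $\sigma'$ and all $n'\ge8/(\varepsilon^2\lambda_*)$,
$$\gamma_{n'}(l,\pi(x,e),\sigma')\ge v(l)-(9s+11)\varepsilon\ge v(l)-\varepsilon_0 .$$

Finally, $N\le D\cdot\operatorname{poly}(s,m,1/\varepsilon_0)$, and each round uses $\operatorname{poly}(s,m,1/\varepsilon_0,\iota)$ plays. This gives the bound on $K$. ∎

## 6. A Lower Bound

The next theorem shows that the dependence on $K$ and $p$ in Theorem 4.1 is the right one, up to the factor $\iota^2$. In particular, no bound sublinear in $K$ can hold uniformly in $p$.

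**THEOREM 6.1.** *Let $K\ge1$ and $p\le1/16$, and let all plays have a sufficiently large length $n$, which player I may know. For every learning algorithm there are a game in $\mathcal G(3,2,p)$ with seven actions for player II, an initial state $l_0$ and an opponent such that*
$$E\sum_{k\le K}\big(v(l_0)-G_k\big)\ge c\min\{K,\sqrt{KD}\}.$$

**PROOF.** The state $l_0$ pays $1/2$. The other two states are absorbing, and pay 1 (win) and 0 (loss). A column at $l_0$ is a vector $(p_1^+,p_1^-,p_2^+,p_2^-)$ of probabilities of a win and of a loss under the two actions of player I. For $p\le\rho\le1/2$, let $\Gamma_\rho$ have the zero column and the six columns
$$(1,0,0,0),\quad(0,0,1,0),\quad(\tfrac12,\tfrac12,0,0),\quad(0,0,\tfrac12,\tfrac12),\quad(\rho,0,0,1),\quad(0,\rho,1,0).$$
These generate the cone of nonnegative vectors satisfying
$$p_1^+-p_1^-+\rho\,(p_2^+-p_2^-)\ge0.\tag{6.1}$$
Under the mixed action proportional to $(1,\rho)$, a win is at each stage at least as likely as a loss. So $v(l_0)\ge1/2$.

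Put $d=\min\{K,\lfloor D\rfloor-1\}$, $k_0=\lfloor K/d\rfloor$ and $\beta=1/(20\sqrt{k_0})$. Draw independent fair bits $\chi_1,\dots,\chi_d$. Let $\rho=2^{-y}$ and $\rho_j=2^{-y_j}$, where
$$y=1+\sum_{i\le d}\chi_i2^{d+1-i},\qquad y_j=2^{d+1-j}+\sum_{i<j}\chi_i2^{d+1-i}.$$
Then $p\le\rho\le1/2$. Moreover, $\rho\le\rho_j/2$ if $\chi_j=1$, and $\rho\ge2\rho_j$ if $\chi_j=0$.

Divide the first $dk_0$ plays into $d$ periods of $k_0$ plays. In period $j$, player II uses a stationary mixed action under which actions 1 and 2 lead to absorption with probabilities $\alpha\rho_j$ and $\alpha$. Given absorption under action $a$, the probability of a win is $\frac12+\beta_a$, where
$$(\beta_1,\beta_2)=\begin{cases}(\beta/2,\,-\beta)&\text{if }\chi_j=1,\\(-\beta,\,\beta/2)&\text{if }\chi_j=0.\end{cases}$$
This column satisfies (6.1). It is therefore a mixture of the seven columns when $\alpha>0$ is small enough, and one $\alpha$ serves for all $j$ and all values of the bits. In any remaining plays, player II uses the zero column.

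Fix $j$ and $\chi_1,\dots,\chi_{j-1}$. Let $E_0$ and $E_1$ denote expectation, for the two values of $\chi_j$, over the observations of player I up to the end of period $j$. The conditional laws of these observations differ only in the outcome of an absorption in period $j$. Each of the at most $k_0$ such outcomes contributes at most $12\beta^2$ to the relative entropy. By Pinsker's inequality, the total variation distance is at most $\sqrt{6k_0\beta^2}\le1/8$.

Consider one play of the period. Let $f_a$ be the fraction of its stages spent in an absorbing state if absorption took place under action $a$, and let $f_a=0$ otherwise. For large $n$, every strategy gives $E_1(f_1+f_2)\ge7/8$. The variable $f_2/2-f_1$ has range at most $3/2$. Hence the mean of $G-\frac12$, averaged over $\chi_j$, is
$$\frac\beta2\Big[E_1\Big(\frac{f_1}2-f_2\Big)+E_0\Big(\frac{f_2}2-f_1\Big)\Big]\le\frac\beta2\Big[-\frac12E_1(f_1+f_2)+\frac3{16}\Big]\le-\frac\beta8 .$$

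Averaged over the bits, the expected total shortfall is thus at least $dk_0\beta/8=d\sqrt{k_0}/160$. Since $k_0\ge K/(2d)$ and $d\ge\min\{K,D\}/3$, some choice of the bits gives the stated bound. ∎
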